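# Sharp Rates for Moreau-Yosida Regularization in Shape Optimization with Smooth Geometric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the error caused by Moreau-Yosida regularization, with parameter $\gamma$, of a convex pointwise constraint on the design boundary of a domain in $\mathbb R^d$. The displacements lie in $H^m$, where $\sigma=m-(d-1)/2>1$. We assume that the reference boundary and the touched part of the constraint are smooth, that a second-order condition holds on the critical cone, and that the optimal shape derivative is a measure near the contact set. Contact at the edge of the design boundary is excluded, except for transversal contact when $d=2$. The $H^m$ error is then $O(\gamma^{-1/(d+1/\min\{\sigma,2\})})$, with an arbitrarily small loss in the exponent if $\sigma=2$. This exponent cannot be increased. For $H^2$ curves it equals $3/8$, whereas the estimate of Keuthen and Ulbrich gives $3/10$ and their method is limited to $1/3$. We need neither strict complementarity nor nondegeneracy of the interior contact points.

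**Keywords** Shape Optimization · Moreau-Yosida Regularization · Geometric Constraints · Convergence Rates

## 1 Introduction

Engineering designs often have to fit into a prescribed region. In the method of mappings [13] a design is described by a displacement $u$ of a reference boundary $\Gamma\subset\mathbb R^d$. After elimination of the state one obtains the problem

$$\min_{u\in\mathscr U} j(u)\quad\text{s.t.}\quad x+u(x)\in C\quad\forall x\in\Gamma, \tag{1}$$

where $C$ is closed and convex. Keuthen and Ulbrich [9] approximate (1) by

$$\min_{u\in\mathscr U} j_\gamma(u):=j(u)+\frac\gamma2\int_\Gamma \operatorname{dist}(x+u(x),C)^2\,\mathrm dx. \tag{2}$$

This follows the path-following approach to state constraints, see [7] and the error analysis in [6]. For a projection-based treatment of geometric constraints see [10].

Suppose that $\mathscr U\hookrightarrow C^{1,\alpha}$, that the geometry is sufficiently regular, and that $j''$ is coercive. The main estimate of [9, Theorems 11 and 12] is

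$$\|u_\gamma-\bar u\|_{\mathscr U}\le c\,\gamma^{-\frac{1+\alpha}{2(d+\alpha)}}. \tag{3}$$

The exponent drops to $1/(2d)$ if the largest violation occurs on $\partial\Gamma$. The proof adapts the technique of Hintermüller, Schiela and Wollner [8]. One bounds the constraint violation by interpolation, deduces a bound for the optimal value, and takes a square root. The interpolation requires $\alpha\le1$, so this technique stops at the exponent $1/(d+1)$, however smooth the solution is. Higher rates for the violation are obtained in [8] under additional conditions on the multipliers. We know of no earlier estimate for (2) beyond $1/(d+1)$ without conditions on the multiplier or the contact set.

We obtain such an estimate for displacements in $H^m(\Gamma)$. Put

$$n=d-1,\qquad \sigma=m-\tfrac n2>1,\qquad \sigma_*=\min\{\sigma,2\}.$$

We assume smooth geometry, a second-order condition on the critical cone, and a shape derivative which is a measure near the contact set. Contact on $\partial\Gamma$ is allowed only if $d=2$ and the contact is transversal. Theorem 2 then gives

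$$\|u_\gamma-\bar u\|_{\mathscr U}\le c\,\gamma^{-\frac1{d+1/\sigma_*}}, \tag{4}$$

with an arbitrarily small loss in the exponent if $\sigma=2$. Theorem 3 shows that no larger exponent is possible.

| Setting | Exponent from (3) | Limit of that technique | Exponent in (4) |
|---|---|---|---|
| $d=2$, $m=2$ | $3/10$ | $1/3$ | $3/8$ |
| $d=2$, $m\ge3$ | $1/3$ | $1/3$ | $2/5$ |
| $d=3$, $m=3$ | any below $1/4$ | $1/4$ | any below $2/7$ |
| $d=3$, $m\ge4$ | $1/4$ | $1/4$ | $2/7$ |

Our second-order condition is weaker than that of [9], and our smoothness assumptions are stronger. Some extra regularity is necessary: for $\sigma<2$ the exponent in (3) is optimal without it (Theorem 4). The condition on the shape derivative holds in the channel problem of [9].

The proof does not use the optimal value. We show that a contact point with a large violation must be nondegenerate. We remove the violation at all such points with one test function of small norm, and the leading part of the remainder cancels by symmetry. The estimates for nonnegative functions, and the distinction between flat and nondegenerate points, go back to Glaeser [5] and Fefferman and Phong [3]. For $\sigma>2$ the test function is built from a determinant, as in Kronecker's interpolation formula [11].

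Section 2 contains the assumptions and the optimality conditions. The upper and lower bounds are proved in section 3, and section 4 treats the channel problem. The letter $c$ denotes positive constants independent of $\gamma$. We fix a smooth function $\phi:\mathbb R^n\to[0,1]$ with compact support in the open unit ball and $\phi(\xi)=1$ for $|\xi|\le\frac12$.

## 2 Shape optimization problem

### 2.1 Setting and assumptions

Let $\Gamma$ be a compact smooth hypersurface in $\mathbb R^d$, $d\ge2$, with smooth and possibly empty boundary. Let $\mathscr U$ be a closed subspace of $H^m(\Gamma;\mathbb R^N)$ with an equivalent Hilbert norm, where $m$ is real and $\sigma>1$. Let $C\subsetneq\mathbb R^N$ be closed and convex with nonempty interior.

In (1) and (2) we allow $x+u(x)$ to be replaced by $\tau_0(x)+u(x)$ with a fixed smooth map $\tau_0$. The standard case is $N=d$, $\tau_0=\mathrm{id}$. The case $N=1$ covers displacements in a prescribed direction.

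Throughout, $\bar u$ is a local solution of (1) near which $j$ is twice continuously Fréchet differentiable. The $u_\gamma$ are stationary points of (2) with $u_\gamma\to\bar u$ in $\mathscr U$. Such a family is also assumed in [9, Theorem 12], and its existence is addressed in [9, Theorem 1].

Let $g$ be the oriented distance function of $C$. It is convex, $\operatorname{dist}(\cdot,C)=g_+$, and it is smooth with $|\nabla g|=1$ near smooth points of $\partial C$ [2, Chapter 7]. With $\bar\tau=\tau_0+\bar u$ we define the gap and the contact set by

$$y=-g(\bar\tau)\ge0,\qquad Z=\{y=0\},\qquad Z_0=Z\setminus\partial\Gamma.$$

**Assumption 1**
1. $\partial C$ is of class $C^\infty$ near $\bar\tau(Z)$.
2. $\mathscr U$ contains all $H^m$ functions with compact support in some relatively open neighborhood $O\subset\Gamma$ of $Z$.
3. Either $Z\cap\partial\Gamma=\emptyset$, or $d=2$ and $y'\ne0$ on $Z\cap\partial\Gamma$.

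Endpoints in $Z$ are then isolated in $Z$, so $Z_0$ is compact. We shrink $O$ so that $g$ is smooth near $\bar\tau(\overline O)$, and put $\nu=\nabla g(\bar\tau)$ on $O$.

Recall that a quadratic form $q$ is a Legendre form if it is weakly sequentially lower semicontinuous and if $v_k\rightharpoonup v$, $q(v_k)\to q(v)$ imply $v_k\to v$ [1].

**Assumption 2** *$j''(\bar u)$ is a Legendre form, and it is positive on the nonzero elements of*
$$\mathscr K=\{v\in\mathscr U\mid \nu\cdot v\le0\text{ on }Z,\ j'(\bar u)v=0\}.$$

This follows from coercivity of $j''(\bar u)$, which is required in [9].

We write $C^s_*$ for the Hölder-Zygmund spaces. For $2<s<4$, a compactly supported $f\in C^s_*(\mathbb R^n)$ is of class $C^2$ and satisfies, for some $L>0$,

$$|\nabla^2f(\xi+h)-2\nabla^2f(\xi)+\nabla^2f(\xi-h)|\le L|h|^{s-2}\qquad\forall \xi,h. \tag{5}$$

For $s=4$ this inequality holds for compactly supported $f\in C^4$.

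**Assumption 3** *One of the following holds.*

*(a) $\sigma\le2$, and $\bar u\in C^s_*$ near $Z_0$ for some $s\in(2,2\sigma]$ with $s<4$.*

*(b) $\sigma>2$, and $\bar u\in H^{m+2}$ near $Z_0$. In this case we put $s=4$.*

Under Assumption 3 we set

$$\vartheta=1-\frac{s-2}{2\sigma_*},\qquad 1+\alpha=\frac1\vartheta .$$

From $2<s\le2\sigma_*$ we obtain

$$\tfrac12\le\tfrac1{\sigma_*}\le\vartheta<1,\qquad s\vartheta\ge2,\qquad H^m\hookrightarrow C^{1,\alpha}. \tag{6}$$

For the embedding, note that $\alpha=1$ occurs only in case (b). Lemma 2 below derives Assumption 3 from a condition on the shape derivative.

### 2.2 Optimality conditions and regularity

Put $\tau_\gamma=\tau_0+u_\gamma$ and

$$e=u_\gamma-\bar u,\qquad E=\|e\|_{\mathscr U},\qquad \eta=g(\tau_\gamma)-g(\bar\tau),\qquad \mu_\gamma=\gamma(\eta-y)_+ .$$

We identify $\mu_\gamma$ with a measure on $\Gamma$. Its support lies in $\{y\le cE\}$. Fix $\chi\in C_c^\infty(O)$ which equals one on a neighborhood $O'$ of $Z$. For large $\gamma$ we have $\operatorname{supp}\mu_\gamma\subset O'$. With $\nu_\gamma=\nabla g(\tau_\gamma)$, stationarity means

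$$j'(u_\gamma)v+\langle\mu_\gamma,\nu_\gamma\cdot v\rangle=0\qquad\forall v\in\mathscr U. \tag{7}$$

**Lemma 1** *Let Assumption 1 hold. There is a finite measure $\mu\ge0$ on $Z$ with*
$$j'(\bar u)v+\langle\mu,\nu\cdot v\rangle=0\qquad\forall v\in\mathscr U. \tag{8}$$
*For large $\gamma$ we have $\mu_\gamma(\Gamma)\le c$, $\|\chi\eta\|_{H^m}\le cE$, and*
$$|\langle\mu-\mu_\gamma,z\rangle|\le cE\|z\|_{H^m}\qquad\forall z\in H^m(\Gamma), \tag{9}$$
$$(j'(u_\gamma)-j'(\bar u))e\le\langle\mu-\mu_\gamma,\eta\rangle. \tag{10}$$

*Proof* The space $H^m$ is an algebra, and composition with a smooth function is locally Lipschitz on it. Hence $\chi\nu\in\mathscr U$ and $\|\chi\eta\|_{H^m}\le cE$. Also $|\nu_\gamma-\nu|\le cE$ on $O'$. Testing (7) with $\chi\nu$ bounds $\mu_\gamma(\Gamma)$. Any weak-* cluster point $\mu$ is supported in $Z$ and satisfies (8).

Testing (7) and (8) with $z\chi\nu$ gives
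$$\langle\mu-\mu_\gamma,z\rangle=(j'(u_\gamma)-j'(\bar u))(z\chi\nu)+\langle\mu_\gamma,(\nu_\gamma\cdot\nu-1)z\rangle ,$$
which implies (9). Convexity of $g$ gives
$$\nu\cdot e\le\eta\le\nu_\gamma\cdot e\quad\text{on }O'. \tag{11}$$
Testing (7) and (8) with $e$ now yields (10). □

We call the inner product of $\mathscr U$ *standard* if $(u,v)_{\mathscr U}=\langle Au,v\rangle$ for all $v\in\mathscr U$ with compact support in $\Gamma\setminus\partial\Gamma$, where $A$ acts componentwise and is of one of two types:

- $m\in\mathbb N$, and $A$ is an elliptic differential operator of order $2m$ with smooth coefficients;
- $\partial\Gamma=\emptyset$, and $A=(1-\Delta_\Gamma)^m$.

**Assumption 4** *We have $j=F+\frac\beta2\|\cdot\|_{\mathscr U}^2$ with $\beta>0$ and a standard inner product. Moreover $|F'(\bar u)v|\le c\|v\|_{L^\infty}$ for all smooth $v$ supported in some neighborhood of $Z_0$.*

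The next argument is classical for higher-order obstacle problems, compare [4].

**Lemma 2** *Let Assumptions 1 and 4 hold. Then Assumption 3 holds with $s=2\sigma_*$ if $\sigma\ne2$, and with every $s\in(2,4)$ if $\sigma=2$.*

*Proof* By (8), $\beta A\bar u=-F'(\bar u)-\nu\mu$ is a measure near $Z_0$. Measures belong locally to $C_*^{-n}$ and to $H^{-n/2-\varepsilon}$ for every $\varepsilon>0$. An elliptic operator of order $2m$ gains $2m$ derivatives locally in both scales [14, Chapter 13]. Thus $\bar u\in C_*^{2\sigma}\cap H^{m+\sigma-\varepsilon}$ near $Z_0$. □

## 3 Pointwise geometric shape constraints

Assumptions 1 and 3 are in force in sections 3.1 and 3.2.

### 3.1 The gap near a contact point

Cover $Z_0$ by finitely many charts and assign one to each $x_0\in Z_0$. After a translation we have coordinates $\xi$ centered at $x_0$. We choose the charts and $r_0\in(0,1]$ so that all balls $|\xi|\le2r_0$ lie in their charts, in $O'$, and in the region where Assumption 3 holds, and stay a fixed distance away from $\partial\Gamma$. All constants below are independent of $x_0$.

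The gap inherits the regularity of $\bar u$. Hence $f=\phi(\xi/2r_0)\,y$ is nonnegative on $\mathbb R^n$, has a bounded Hessian, and satisfies (5). It equals $y$ for $|\xi|\le r_0$. Put

$$H=\nabla^2f(0),\qquad Q(\xi)=\tfrac12\xi^TH\xi,\qquad D=\det H.$$

Let $0\le\kappa=\kappa_1\le\dots\le\kappa_n\le c$ be the eigenvalues of $H$. Note that $D\le c\kappa$. For a unit vector $\omega$ and $t\in\mathbb R$ define

$$q_\omega(t)=\int_0^1(1-r)\,\omega^T\nabla^2f(rt\omega)\,\omega\,\mathrm dr.$$

Then $f(t\omega)=t^2q_\omega(t)$ and $q_\omega(0)=Q(\omega)$. The following is a discrete version of Glaeser's inequality [5].

**Lemma 3** *We have $|\sqrt{q_\omega(t)}-\sqrt{q_\omega(t')}|\le c|t-t'|^{s/2-1}$. In particular,*
$$|\sqrt{y(\xi)}-\sqrt{Q(\xi)}|\le c|\xi|^{s/2}\qquad\text{for }|\xi|\le r_0. \tag{12}$$

*Proof* Let $h=t'-t\neq0$, $q_k=q_\omega(t+kh)$ and $b=L|h|^{s-2}$. By symmetry we may assume $q_0>q_1$. The second differences of $(q_k)$ are at most $b$, so
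$$0\le q_k\le q_0+k(q_1-q_0)+\tfrac12bk(k-1)\qquad(k\ge1).$$
The choice $k=\lceil\sqrt{2q_0/b}\,\rceil$ gives $q_0-q_1\le\sqrt{2bq_0}$. Hence $\sqrt{q_0}-\sqrt{q_1}\le\sqrt{2b}$. □

We call $x_0$ *nondegenerate* if $\kappa>0$. In that case put

$$R=c_0\kappa^{1/(s-2)},\qquad B=\{|\xi|<R\}.$$

Since $Q\ge\kappa|\xi|^2/2$, (12) allows us to fix $c_0>0$ so small that $R\le r_0/2$ and

$$Q/4\le y\le4Q,\qquad |\xi|^s\le cQ\qquad\text{on }B. \tag{13}$$

By decreasing $c_0$ we can make (13) hold on any fixed multiple of $B$, which then contains no other contact point. The charts are uniformly bi-Lipschitz. We can therefore arrange that the balls $B$ of distinct nondegenerate points are disjoint.

**Lemma 4** *Let $x_0\in Z_0$ be nondegenerate. Put $\Lambda=R^{-\sigma}$ in case (a) and $\Lambda=1/D$ in case (b). There is a function $\zeta$ supported in $\{|\xi|\le r_0\}$ such that*
$$\|\zeta\|_{H^m}\le c\Lambda,\qquad |\zeta-\mathbf 1_B|\le c\Lambda\sqrt y\quad\text{on }\Gamma.$$

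*Proof* In case (a) take $\zeta=\phi(\xi/R)$. The norm bound follows by scaling. The difference $\zeta-\mathbf 1_B$ vanishes except where $R/2\le|\xi|<R$. There (13) gives $cy\ge R^s\ge R^{2\sigma}$, which proves the pointwise bound.

In case (b) put
$$M(\xi)=\int_0^1\nabla^2f(t\xi)\,\mathrm dt,\qquad P=\det M,\qquad \zeta=\phi(\xi/r_0)\,P/D .$$
We have $\nabla^2f\in H^m$. The dilation $\xi\mapsto t\xi$ preserves the supremum norm and multiplies the homogeneous $H^m$ seminorm by $t^\sigma\le1$. Hence $M$, and therefore $P$, is bounded in $H^m$ on $\{|\xi|<r_0\}$. This proves the norm bound.

For the pointwise bound we derive two estimates. Write $\xi=r\omega$ with $|\omega|=1$ and $0<r\le r_0$.

*First estimate.* We expand the determinant of the bounded symmetric matrix $M$ in an orthonormal basis starting with $\omega$. This gives
$$|P|\le c\,(|\omega^TM\omega|+|M\omega|^2).$$
We have $M\omega=\nabla f(\xi)/r$. Since $f\ge0$ has a bounded Hessian, $|\nabla f|^2\le cf$. Furthermore $\omega^TM\omega=2q_\omega(r)+rq_\omega'(r)$, and Lemma 3 with $s=4$ gives $|q_\omega'|\le c\sqrt{q_\omega}$. Thus
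$$|P|\le c\,(\sqrt y+y/r^2). \tag{14}$$

*Second estimate.* Let $T=\nabla^3f(0)$. Since $q_\omega'(0)=T[\omega,\omega,\omega]/6$, we have $|T[w,w,w]|\le c\sqrt{Q(w)}$ for $|w|\le2$. Let $v$ be a unit eigenvector for $\kappa$, so that $Q(v)\le Q(\omega)$. Applying the last bound to $w=v\pm\omega$ and $w=\omega$, we obtain by polarization
$$|T[v,v,\omega]|\le c\sqrt{Q(\omega)}.$$
Now $M=H+\frac12T[\xi,\cdot,\cdot]+O(r^2)$. In an eigenbasis of $H$ starting with $v$, therefore,
$$M_{11}=\kappa+O(\sqrt{Q(\xi)}+r^2),\qquad M_{1k}=O(r)\quad(k>1).$$
The minor complementary to $M_{11}$ equals $\kappa_2\cdots\kappa_n+O(r)$. Using $\kappa r\le c\sqrt{Q(\xi)}$ and (12), we conclude that
$$|P-D|\le c\,(\sqrt y+r^2). \tag{15}$$

On $B$ we have $r^2\le c\sqrt y$ by (13), so $|P-D|\le c\sqrt y$. Outside $B$ we have $D\le c\kappa\le cr^2$. There (14) and (15) give
$$|P|\le c\,(\sqrt y+\min\{r^2,y/r^2\})\le c\sqrt y .$$
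This proves the pointwise bound. □

### 3.2 Contact points with large violation

The main estimate will be proved by contradiction. In this section we consider a sequence $\gamma\to\infty$ along which

$$\gamma E^{d}\ell\to\infty,\qquad\text{where }\ell=E^\vartheta. \tag{16}$$

Since $E\to0$, (6) shows that for large $\gamma$

$$E\le\ell,\qquad \ell^2\le E,\qquad \ell^s\le E^2,\qquad E\ell^{1+\alpha}=E^2. \tag{17}$$

Fix $\theta\in(0,1)$ and define
$$I=\{x_0\in Z_0\mid \eta(x_0)\ge\theta E^2\}.$$
Constants may now depend on $\theta$. All $o(\cdot)$ terms refer to the sequence (16) and are uniform over $I$. For $x_0\in I$ put
$$a=\eta(x_0),\qquad G=\{\xi\mid Q(\xi)\le8a\}.$$

**Lemma 5** *For large $\gamma$ every $x_0\in I$ is nondegenerate and $G\subset B$. With $p=\mu_\gamma(G)$ we have*
$$\operatorname{diam}G=o(\ell),\qquad a=o(E),\qquad \gamma a|G|\le cp,\qquad a\Lambda\le o(E)\,p .$$

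*Proof* By (12) and Lemma 1,
$$y(\pm\xi)\le2Q(\xi)+c|\xi|^s,\qquad \eta(\xi)+\eta(-\xi)\ge2a-cE|\xi|^{1+\alpha}.$$
Let $S=\{Q\le a/8,\ |\xi|\le c_1\ell\}$. If $c_1=c_1(\theta)$ is small, then (17) and $a\ge\theta E^2$ give
$$(\eta-y)(\xi)+(\eta-y)(-\xi)\ge a\quad\text{on }S.$$
The set $S$ is symmetric, so
$$\gamma a|S|\le c\,\mu_\gamma(S)\le c. \tag{18}$$

The set $S$ contains a box with edges comparable to $\min\{\sqrt{a/\kappa_k},\ell\}$, $k=1,\dots,n$, where $a/0=\infty$. Each edge is at least $E/c$. Thus (18) implies
$$\gamma E^{d}\min\{\sqrt{a/\kappa},\ell\}\le c.$$
By (16) we must have $\kappa>0$ and $a/\kappa=o(\ell^2)$. This gives $\operatorname{diam}G=o(\ell)$ and $a=o(E)$.

It also gives $\kappa/E^{2-2\vartheta}\to\infty$. Since $2-2\vartheta=(s-2)/\sigma_*$, we obtain
$$R\ge E^{1/\sigma_*}\ge\ell \tag{19}$$
for large $\gamma$. Hence $G\subset B$. Moreover $S=\{Q\le a/8\}\subset G$ and $|G|=8^n|S|$, so (18) yields $\gamma a|G|\le cp$.

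The volume $|G|$ is a constant multiple of $a^{n/2}D^{-1/2}$. Squaring the last inequality and using $p\le c$, we find
$$\frac aD\le\frac{cp^2}{\gamma^2a^{d}}\le\frac{cp}{(\gamma E^d)^2}=o(\ell^2)\,p .$$
In case (b) we have $\ell^2=E$, and the proof is complete. In case (a) we use $D\le c\kappa$, $s-2-\sigma\le0$ and (19):
$$a\Lambda\le c\,\frac aD\,R^{s-2-\sigma}\le o(1)\,p\,E^{2\vartheta+(s-2)/\sigma-1}=o(E)\,p.\qquad\square$$

**Lemma 6** *Along the sequence (16),*
$$\limsup E^{-2}\langle\mu-\mu_\gamma,\eta\rangle\le0,\qquad \eta_+=o(E)\ \text{ uniformly on }Z.$$

*Proof* Assume first that $Z=Z_0$. The second claim follows from Lemma 5 and the definition of $I$.

The set $I$ is compact and consists of isolated points, so it is finite. We label its points and the associated quantities by an index $i$. The balls $B_i$ are disjoint, so $\sum_ip_i\le c$. Define $z=\sum_ia_i\zeta_i$. Lemmas 4 and 5 give
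$$\|z\|_{H^m}=o(E),\qquad \Big|z-\sum_ia_i\mathbf 1_{B_i}\Big|\le o(E)\sqrt y. \tag{20}$$
In particular $z=\eta$ on $I$ and $z=0$ on $Z\setminus I$. We split
$$\langle\mu-\mu_\gamma,\eta\rangle=\langle\mu-\mu_\gamma,z\rangle+\langle\mu,\eta-z\rangle+\langle\mu_\gamma,z-\eta\rangle. \tag{21}$$
The first term is $o(E^2)$ by (9). The second is at most $\theta E^2\mu(Z)$. We estimate the third in two steps.

*Outside the sets $G_i$.* On $B_i\setminus G_i$ we have $y\ge Q_i/4>2a_i$. Hence, outside $\bigcup_iG_i$, (20) gives
$$z\le y/2+o(E)\sqrt y\le y+o(E^2).$$
Since $\eta>y$ wherever $\mu_\gamma>0$, this region contributes at most $o(E^2)$.

*On one set $G=G_i$.* We drop the index and put
$$w=z-\eta,\qquad \varrho=(z-a)-(y-Q).$$
Then $\mu_\gamma=\gamma(a-Q+\varrho-w)_+$. On $G$ we have $y\le ca$, so (20) gives $|z-a|\le o(E)\sqrt a$. By (12), Lemma 5 and (17),
$$|y-Q|\le c\sqrt a\,|\xi|^{s/2}=o(E)\sqrt a .$$
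Thus $\varrho^2\le o(E^2)\,a$ on $G$.

For all real $t,\varrho,w$ we have
$$(t+\varrho-w)_+\,w\le t_+w+\varrho^2/4.$$
Indeed, $\Delta=(t+\varrho-w)_+-t_+$ satisfies $\Delta^2\le\Delta(\varrho-w)$, so $\Delta w\le\Delta\varrho-\Delta^2\le\varrho^2/4$. Let $J$ be the density of the surface measure in the chart. It follows that
$$\int_Gw\,\mathrm d\mu_\gamma\le\gamma\int_G(a-Q)_+\,wJ\,\mathrm d\xi+o(E^2)\,\gamma a|G| .$$

The function $wJ$ vanishes at $\xi=0$ and has $C^{1,\alpha}$ norm at most $cE$. Its linear Taylor term integrates to zero against the even function $(a-Q)_+$. On $G$ the Taylor remainder is $E\,o(\ell^{1+\alpha})=o(E^2)$. Therefore
$$\int_Gw\,\mathrm d\mu_\gamma\le o(E^2)\,\gamma a|G|\le o(E^2)\,p .$$

Summing over $i$, we see that the third term in (21) is at most $o(E^2)$. The upper limit is thus at most $\theta\mu(Z)$, and $\theta$ was arbitrary.

*Endpoints.* Now let $d=2$ and $x_0\in Z\cap\partial\Gamma$. Choose a small neighborhood $V$ of $x_0$ which meets neither the coordinate balls nor the rest of $Z$. Let $t$ be the arc length from $x_0$, and put $a=\eta(x_0)$. On $V$ we have $|\eta-a|\le cEt$. By Assumption 1.3, for large $\gamma$,
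$$a-ct\le\eta-y\le a-t/c\quad\text{on }V.$$

If $a\le0$, then $\mu_\gamma=0$ on $V$, and $V$ contributes at most zero to $\langle\mu-\mu_\gamma,\eta\rangle$.

If $a>0$, then $\mu_\gamma|_V$ is supported in $\{t\le ca\}$, and the mass bound gives $\gamma a^2\le c$. By (16), $a=o(E)$. Let $\chi_0\in C_c^\infty(V)$ equal one near $x_0$. By (9), the contribution of $V$ is
$$a\langle\mu-\mu_\gamma,\chi_0\rangle+\int_V(a-\eta)\,\mathrm d\mu_\gamma\le cEa=o(E^2).$$

The function $z$ vanishes on these finitely many neighborhoods, so the previous argument applies to the rest of $\Gamma$. □

### 3.3 Convergence rate estimates

**Theorem 1** *Let Assumptions 1, 2 and 3 hold. Then, for all large $\gamma$,*
$$\|u_\gamma-\bar u\|_{\mathscr U}+\|\mu_\gamma-\mu\|_{(H^m)^*}\le c\,\gamma^{-\frac1{d+\vartheta}},\qquad \vartheta=1-\frac{s-2}{2\sigma_*}<1 .$$

*Proof* By (9) it suffices to bound $E$. If the bound fails, there is a sequence satisfying (16). Put $v_\gamma=e/E$. After passing to a subsequence, $v_\gamma\rightharpoonup v$ in $\mathscr U$, and hence $v_\gamma\to v$ uniformly. From (10), Lemma 6 and the differentiability of $j'$ we get
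$$\limsup j''(\bar u)[v_\gamma,v_\gamma]\le0. \tag{22}$$

We claim that $v\in\mathscr K$. By (11) and Lemma 6, $\nu\cdot v\le0$ on $Z$. Thus (8) gives $j'(\bar u)v\ge0$. By (7) and (11),
$$j'(u_\gamma)e\le-\langle\mu_\gamma,\eta\rangle\le0,$$
because $\eta\ge0$ on the support of $\mu_\gamma$. Dividing by $E$ and passing to the limit gives $j'(\bar u)v\le0$. This proves the claim.

Weak lower semicontinuity, (22) and Assumption 2 now force $v=0$ and $j''(\bar u)[v_\gamma,v_\gamma]\to0$. The Legendre property gives $v_\gamma\to0$ strongly, which contradicts $\|v_\gamma\|_{\mathscr U}=1$. □

**Theorem 2** *Let Assumptions 1, 2 and 4 hold. If $\sigma\ne2$, then for all large $\gamma$*
$$\|u_\gamma-\bar u\|_{\mathscr U}+\|\mu_\gamma-\mu\|_{(H^m)^*}\le c\,\gamma^{-\frac1{d+1/\sigma_*}} .$$
*If $\sigma=2$, the left-hand side is $O(\gamma^{-r})$ for every $r<2/(2d+1)$.*

*Proof* Combine Lemma 2 and Theorem 1. For $s=2\sigma_*$ we have $\vartheta=1/\sigma_*$. If $\sigma=2$, then $\vartheta\downarrow1/2$ as $s\uparrow4$. □

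*Remark:* The exponent in Theorem 1 exceeds $1/(d+1)$ for every admissible $s>2$. We do not prove that it is optimal when $s<2\sigma_*$.

### 3.4 Sharpness of the estimates

The worst case is a point load at a contact point that is flat in exactly one direction. We write $\xi=(\xi',\xi_n)$, where $\xi'$ is absent if $d=2$.

**Theorem 3** *Let Assumption 1 hold. Let $x_0\in Z_0$ be an isolated contact point with $\mu(\{x_0\})>0$. Suppose that, in some smooth coordinates centered at $x_0$,*
$$y(\xi)=|\xi'|^2+O(|\xi|^{2\sigma_*}).$$
*If $\sigma\ne2$, then for all large $\gamma$*
$$\|u_\gamma-\bar u\|_{\mathscr U}\ge c^{-1}\gamma^{-\frac1{d+1/\sigma_*}}.$$
*If $\sigma=2$, the lower bound holds with every exponent $r>2/(2d+1)$. For each $d\ge2$ and $\sigma>1$ there is such a problem which satisfies Assumptions 1, 2 and 4.*

*Proof* By (9), $E>0$. Write $W_\rho=[-\rho,\rho]^n$. Fix a small $r_1>0$ and a cutoff $\chi_0\ge0$ which equals one on $W_{r_1}$ and whose support contains no other contact point. Put $\rho=KE^{1/\sigma_*}$, where the large constant $K$ is chosen below.

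We use in (9) the test function $\chi_0(1-\phi(\xi/\rho))$ if $\sigma\le2$, and $\chi_0|\xi|^2/\rho^2$ if $\sigma>2$. It is nonnegative, vanishes on $Z$, and is at least one on $W_{r_1}\setminus W_\rho$. Its $H^m$ norm is at most $c\rho^{-\sigma_*}$. Therefore
$$\mu_\gamma(W_{r_1}\setminus W_\rho)\le cK^{-\sigma_*}, \tag{23}$$
with $c$ independent of $K$. Since $\mu_\gamma(W_{r_1})\to\mu(\{x_0\})$, we have $\mu_\gamma(W_\rho)\ge\frac12\mu(\{x_0\})$ for large $K$ and $\gamma$.

In this proof let $\alpha=\sigma_*-1$ if $\sigma\ne2$, and let $\alpha\in(0,1)$ be arbitrary if $\sigma=2$. Taylor expansion on $W_{3\rho}$ gives
$$|\eta-y-\psi|\le h:=c_KE^{1+(1+\alpha)/\sigma_*},\qquad \psi(\xi)=\eta(0)+\nabla\eta(0)\cdot\xi-|\xi'|^2 .$$
Here $|\nabla\eta(0)|\le cE$, and we may assume $h\ge E^2$. Define
$$\mathcal N(t)=\gamma\int_{W_\rho}(\psi+t)_+\,\mathrm d\xi.$$
Then $\mathcal N(h)\ge1/c$. One of the two translations by $\pm2\rho$ in the direction $\xi_n$ does not decrease $\psi$. Up to a null set it maps $W_\rho$ into $W_{3\rho}\setminus W_\rho$. Hence (23) gives $\mathcal N(-h)\le cK^{-\sigma_*}$. Both constants are independent of $K$.

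Suppose that $\psi(\xi^*)\ge3h$ for some $\xi^*\in W_\rho$. By concavity,
$$\psi\big(\tfrac12(\xi+\xi^*)\big)-h\ge\tfrac12(\psi(\xi)+h),$$
so $\mathcal N(-h)\ge2^{-n-1}\mathcal N(h)$. We fix $K$ so large that this is impossible.

Thus $\psi<3h$ on $W_\rho$. Applying this at $(0,\xi_n)$ gives $\psi(\xi)\le3h+cE|\xi'|-|\xi'|^2$. So $\psi+h>0$ is possible only for $|\xi'|\le c\sqrt h$, and
$$1\le c\,\mathcal N(h)\le c\,\gamma\,h^{d/2}\rho .$$
If $\sigma\ne2$, this reads $1\le c\gamma E^{d+1/\sigma_*}$. If $\sigma=2$, we choose $\alpha$ close to one.

For the example let $C=\{x_d\le0\}$. Let $\Gamma\subset C$ be a closed smooth hypersurface which touches $\partial C$ only at the origin, and which near the origin is the graph $x_d=-|\xi'|^2-\xi_n^4$. Take $\mathscr U=H^m(\Gamma;\mathbb R^d)$ with a standard inner product and
$$j(u)=\tfrac12\|u\|_{\mathscr U}^2-u_d(0).$$
Then $\bar u=0$, $\mu=\delta_0$, and Assumptions 1, 2 and 4 hold. The minimizers $u_\gamma$ satisfy $j_\gamma(u_\gamma)\le0$. Hence they are bounded, and their weak cluster points are feasible. The inequality $\frac12\|u_\gamma\|_{\mathscr U}^2\le(u_\gamma)_d(0)$ then shows that $u_\gamma\to0$. □

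For $\sigma<2$, the best exponent in (3) corresponds to $1+\alpha=\sigma$ and equals $\sigma/(2(\sigma+n))$. It cannot be improved without additional regularity.

**Theorem 4** *Let $1<\sigma<2$ and $r>\sigma/(2(\sigma+n))$. There is a problem with a strongly convex quadratic objective, satisfying Assumptions 1 and 2, for which*
$$\limsup_{\gamma\to\infty}\gamma^r\|u_\gamma-\bar u\|_{\mathscr U}=\infty .$$

*Proof* Choose $t\in(\sigma,2)$ with $t/(2(t+n))<r$. Take $C$ and $\mathscr U$ as in the last example, but let the closed hypersurface $\Gamma\subset C$ contain a flat disc in $\partial C$ with coordinates $\xi$. For $k\ge k_0$ put $R_k=2^{-k}$ and $x_k=(16R_k,0,\dots,0)$. The balls $B(x_k,4R_k)$ are disjoint.

Let $\bar u$ have only one nonzero component, and define
$$\bar u_d=-\sum_k\phi\Big(\frac{\xi-x_k}{R_k}\Big)|\xi-x_k|^t,\qquad j(u)=\tfrac12\|u-\bar u\|^2_{\mathscr U}-\sum_kk^{-2}u_d(x_k).$$
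The first series converges in $H^m$, because its terms have norm $O(R_k^{t-\sigma})$. The solution of (1) is $\bar u$, with $\mu=\sum_kk^{-2}\delta_{x_k}$. As before, $u_\gamma\to\bar u$.

Let $k$ be large, $R=R_k$ and $\gamma=k^{-3}R^{-2\sigma(1+n/t)}$. Suppose that $E\le k^{-3}R^\sigma$. Testing (9) with $\phi(2(\xi-x_k)/R)$ gives
$$\mu_\gamma(B(x_k,R/2))\ge\tfrac12k^{-2}. \tag{24}$$

For $\xi\in B(x_k,R/2)$ and $2R\le|h|\le3R$ we have $y(\xi\pm h)=0$ and
$$2\eta(\xi)\le\eta(\xi+h)+\eta(\xi-h)+cER^\sigma .$$
We average over $h$ and use $\mu_\gamma(\Gamma)\le c$. Since $t<2\sigma$, this yields
$$\eta(\xi)\le c(\gamma^{-1}R^{-n}+R^{2\sigma})\le cR^{2\sigma}.$$
On $B(x_k,R/2)$ we have $y=|\xi-x_k|^t$. Consequently
$$\mu_\gamma(B(x_k,R/2))\le c\gamma R^{2\sigma(1+n/t)}=ck^{-3},$$
which contradicts (24).

Hence $E>k^{-3}R^\sigma=k^{-3}(k^3\gamma)^{-t/(2(t+n))}$ for all large $k$. Since $\gamma$ grows exponentially in $k$, the claim follows. □

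## 4 Example: potential flow through a channel

In [9, section 4] the design boundary $\Gamma$ is a straight piece of the wall of a planar channel. It is displaced by $(0,u)$ with a scalar function $u\in H^2(\Gamma)$, which vanishes at one end and is free at the other. The constraint is $u_a\le u\le u_b$. The objective is
$$j(u)=F(u)+\tfrac\beta2\|u\|_{H^2}^2,\qquad F(u)=\int_{\Omega_0}|\nabla\Phi-v_d|^2\,\mathrm dx .$$
The potential $\Phi$ is harmonic in the deformed channel $\Omega$, with Dirichlet data at the entry and exit and homogeneous Neumann data elsewhere. The fixed observation region $\Omega_0$ meets the design boundary only at its fixed end.

As in [9], we assume that $\bar u$ induces a bi-Lipschitz deformation. Then $j$ is of class $C^2$ near $\bar u$ by [9, section 2.2 and Theorem 13].

**Corollary 1** *Let $u_a<0<u_b$ and $\beta>0$, and let Assumption 2 hold. Suppose that at the free end either the constraint is inactive or $\bar u'\ne0$. Then, for all large $\gamma$,*
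$$\|u_\gamma-\bar u\|_{H^2(\Gamma)}\le c\,\gamma^{-3/8}.$$

*Proof* Assumption 1 holds with $N=1$, $\tau_0=0$ and $C=[u_a,u_b]$, and we have $\sigma=3/2$. By Theorem 2 it suffices to verify Assumption 4.

Let $v$ be smooth and supported in a fixed compact part of the open wall. Extend $(0,v)$ to a smooth field $X$ on the optimal domain which vanishes near $\Omega_0$ and near the other boundary parts. Differentiating the transformed state equation gives
$$F'(\bar u)v=\int_\Omega \Sigma:\nabla X\,\mathrm dx,\qquad \Sigma=(\nabla\Phi\cdot\nabla\Psi)\,\mathrm{Id}-\nabla\Phi\otimes\nabla\Psi-\nabla\Psi\otimes\nabla\Phi .$$
Here the adjoint state $\Psi$ is harmonic outside $\overline{\Omega_0}$ and has homogeneous Neumann data on the wall. Hence $\operatorname{div}\Sigma=0$ in $\Omega$ near the support of $X$.

The optimal wall is of class $C^{1,1/2}$. Weak solutions of the homogeneous Neumann problem for the Laplacian have continuous gradients up to such a boundary portion [12]. With the outer normal $\mathbf n$, the divergence theorem therefore gives
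$$F'(\bar u)v=\int_{\partial\Omega}(\nabla\Phi\cdot\nabla\Psi)\,X\cdot\mathbf n .$$
This is bounded by $c\|v\|_{L^\infty}$, which proves Assumption 4. □

For this problem the estimates of [9] give the exponent $3/10$, or $1/4$ if the largest violation occurs at the free end. Corollary 1 is an a priori bound and does not explain the first-order convergence seen in the computations of [9]. Tangential contact at the free end, and contact on $\partial\Gamma$ for $d\ge3$, are not covered by our results.

## References

1. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer (2000)
2. Delfour, M.C., Zolésio, J.P.: Shapes and Geometries, second edn. SIAM (2011)
3. Fefferman, C., Phong, D.H.: On positivity of pseudo-differential operators. Proc. Natl. Acad. Sci. USA **75**, 4673–4674 (1978)
4. Frehse, J.: Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. Abh. Math. Sem. Univ. Hamburg **36**, 140–149 (1971)
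5. Glaeser, G.: Racine carrée d'une fonction différentiable. Ann. Inst. Fourier **13**, 203–210 (1963)
6. Hintermüller, M., Hinze, M.: Moreau-Yosida regularization in state constrained elliptic control problems: error estimates and parameter adjustment. SIAM J. Numer. Anal. **47**, 1666–1683 (2009)
7. Hintermüller, M., Kunisch, K.: Feasible and noninterior path following in constrained minimization with low multiplier regularity. SIAM J. Control Optim. **45**, 1198–1221 (2006)
8. Hintermüller, M., Schiela, A., Wollner, W.: The length of the primal-dual path in Moreau-Yosida-based path-following methods for state constrained optimal control. SIAM J. Optim. **24**, 108–126 (2014)
9. Keuthen, M., Ulbrich, M.: Moreau-Yosida regularization in shape optimization with geometric constraints. Comput. Optim. Appl. **62**, 181–216 (2015). Statement numbers refer to the preprint version.
10. Kraft, D.: Geometric constraints in descent methods for shape optimisation. ESAIM: M2AN **51**, 2193–2212 (2017)
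11. Kronecker, L.: Über einige Interpolationsformeln für ganze Functionen mehrer Variabeln. Monatsber. Königl. Preuss. Akad. Wiss. Berlin (1865)
12. Lieberman, G.M.: Oblique Derivative Problems for Elliptic Equations. World Scientific (2013)
13. Murat, F., Simon, J.: Études de problèmes d'optimal design. Lecture Notes in Computer Science **41**, 54–62 (1976)
14. Taylor, M.E.: Partial Differential Equations III: Nonlinear Equations, second edn. Springer (2011)
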